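\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\Rm}{R_{\mathrm{mbs}}}
\newcommand{\Rs}{R_{\mathrm{sbs}}}
\newcommand{\bRm}{\bar R_{\mathrm{mbs}}}
\newcommand{\bRs}{\bar R_{\mathrm{sbs}}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ent}{\mathrm{H}}

\begin{document}

\title{An Area Theorem for Topology-agnostic Fog-RAN Caching: Asymptotically Optimal Loads under Monotone Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since the work of Maddah-Ali and Niesen (MAN), most optimality results for large coded caching networks have either restricted the cache placement or left a multiplicative gap. This paper avoids both for a class of topology-agnostic Fog Radio Access Networks (Fog-RANs). In such a network, a Macro-cell Base Station (MBS) broadcasts to cache-less users and to cache-equipped Small-cell Base Stations (SBSs), and the SBSs share a sidelink. The caches are filled before the number of users at any station is known. We assume a monotone prior: the number of MBS users has a nondecreasing distribution, for example a uniform one, up to the library size. An area theorem, valid for nonlinear as well as linear schemes, shows that a single universal placement attains the minimum average downlink load exactly. The same placement attains the minimum average sum load to within half the expected largest number of users at one SBS. In large networks the optimal sum load is therefore the average value of a fractional knapsack problem. If the caches together exceed the library and the SBSs are sufficiently unevenly loaded, the whole downlink--sidelink region is determined within the same additive gap. Under a uniform prior, uncoded placement loses a factor approaching $2$ in the traffic caused by the SBS users. An additive-gap result is also proved without cache-less users, when the traffic intensity has a suitably broad prior.
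\end{abstract}

\section{Introduction}

A caching system stores content near its users during a \emph{placement phase}, and serves their requests during a later \emph{delivery phase}. Maddah-Ali and Niesen (MAN)~\cite{man} showed that a joint design of the two phases makes each transmission useful to many users. Their scheme, refined in~\cite{ymaexact} for repeated requests, is optimal among uncoded placements~\cite{wtp,ymaexact}. For arbitrary placements, the converse in~\cite{yma2} leaves a factor of about $2$, which does not vanish as the network grows.

Wan, Tuninetti, Ji and Caire~\cite{fog} introduced a Fog-RAN model that combines cache-less users, shared caches and Device-to-Device (D2D) delivery. They observed that the files broadcast to the cache-less users can unlock inter-file coded caches, in effect shrinking the library. Their placement must be tuned to the number of these users. They therefore also posed a \emph{topology-agnostic} problem, in which only the distribution of the user numbers is known at placement time. For this problem they gave achievable schemes, noted that averaging their topology-aware converse is loose in general, and did not pursue a converse further.

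We show that for sufficiently broad priors the agnostic problem can be solved up to an additive term. One cache content must serve every size of the residual library, and the chain rule for entropy ties the resulting loads together.

\subsection{Brief Description of the Considered Problem}

An MBS holds $N$ files. Its downlink reaches $L_0$ cache-less users and $H$ SBSs. SBS $h$ has a cache of $M_h$ files and serves $L_h$ users, where $L_h$ is called its \emph{occupancy number}. The SBSs can also broadcast to one another over a sidelink. The topology $\Lv=(L_0,\ldots,L_H)$ is random and is revealed only at delivery. As in~\cite[Section VI]{fog}, the loads are maximized over the demands and then averaged over the topology.

We call the prior \emph{monotone} if, given the occupancy numbers, the probability of $L_0=k$ is nondecreasing in $k$ for $k<N$. The basic example is $L_0$ uniform on $\{0,\ldots,N\}$. The joint distribution of the occupancy numbers is arbitrary.

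\subsection{Related Works}

\paragraph{Shared Caches and D2D Delivery}
The optimal load of shared-cache networks under uncoded, topology-agnostic placement was found in~\cite{pue}. Its average over random topologies was studied in~\cite{malik}. D2D coded caching was introduced in~\cite{jcm}, with a load that is $(t+1)/t$ times the MAN load when the caches hold $t$ copies of the library. Example~1 of~\cite{fog} shows that this loss can disappear for unequal occupancy numbers.

\paragraph{Cache-less Users and Coded Placement}
Networks with cache-less users were treated under uncoded placement in~\cite{lampiris}. Inter-file coded caches that are decoded with the help of the delivery appear in~\cite{tianchen,izy,fog}.

\paragraph{Converse Techniques}
Our converse starts from the successive-decoding inequality of~\cite{yma2,wbw}, which those papers apply to a fixed network. The new step is to average it over topologies, so that its terms add up to conditional entropies of the whole library. We take the name ``area theorem'' from the analogous use of the chain rule for erasure channels~\cite{exit}.

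\paragraph{Alignment and Private Retrieval}
The closest achievability result is due to Yao and Jafar~\cite{yaojafar}. Suppose that sufficiently many users each know $M$ and want $L$ \emph{generic} linear combinations of $N>L+M$ symbols. They showed by interference alignment that the optimal broadcast cost is $NL/(L+M)$. Generic distributed linear computation with one receiver was recently solved in~\cite{sun}. Our load reduces to the Yao--Jafar expression in the symmetric downlink case with many SBSs. Our scheme must also handle file requests, which are not generic, as well as unequal SBSs and the sidelink. It groups symbol positions as in ergodic interference alignment~\cite{ergodic}, and it uses a retrieval pattern from private information retrieval~\cite{chor,tajeddine}.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Converse.} For monotone priors we bound the average downlink load and the average sum load of every scheme (Theorem~\ref{thm:area}).

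\item \textbf{Universal scheme.} We construct a placement that depends only on the library and cache sizes. For every topology, it achieves a sum load equal to the value of a fractional knapsack problem (Theorem~\ref{thm:ach}).

\item \textbf{Optimality.} For monotone priors, this placement attains the minimum average downlink load exactly. It attains the minimum average sum load to within $\frac12\E[\max_{h\ge1}L_h]$, which is half a file when each SBS serves one user. If the caches hold $t>1$ copies of the library, the whole load region is determined up to this gap and a factor $t/(t-1)$ on the sidelink. The factor disappears under an explicit imbalance condition on the occupancy numbers (Theorem~\ref{thm:opt}). Exact large-network limits follow (Theorem~\ref{thm:limit}).

\item \textbf{By-product 1.} Consider large symmetric networks with uniform $L_0$. In the load caused by the SBS users, uncoded placement loses a factor that tends to $2$ as the cache size per user grows (Theorem~\ref{thm:uncoded}).

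\item \textbf{By-product 2.} The method also applies to shared caches without cache-less users. It gives an additive gap when the logarithm of the traffic intensity has a nondecreasing density on a sufficiently wide range (Theorem~\ref{thm:scale}).
\end{itemize}

The assumptions on the prior are essential to our converse. A point mass contains the original MAN problem, and we claim no optimality for concentrated priors such as the Poisson distribution of $L_0$ used in~\cite{fog}. The scheme also needs very large files, and its purpose is to identify the information-theoretic limit.

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:conv} states the converse. Section~\ref{sec:ach} presents the scheme and the optimality results. Section~\ref{sec:scale} treats unknown traffic intensity, and Section~\ref{sec:concl} concludes. The remaining proofs are in the Appendices.

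\subsection{Notation Convention}
We write $[a:b]=\{a,\ldots,b\}$, $[b]=[1:b]$ and $[x]^+=\max\{x,0\}$. For an index set $\mathcal S$, the symbols $L_{\mathcal S}$ and $M_{\mathcal S}$ denote sums over $\mathcal S$, whereas $F_{\mathcal S}$ and $Z_{\mathcal S}$ denote tuples of random variables. Entropy is written $\Ent(\cdot)$.

\section{System Model of a Topology-agnostic Fog-RAN System}
\label{sec:model}

The model is that of~\cite{fog}, except that the cache sizes $M_1,\ldots,M_H>0$ may differ. The files $F_1,\ldots,F_N$ are independent, and each is uniform on $\{0,1\}^B$. A topology is a vector $\Lv=(L_0,\ldots,L_H)$ of nonnegative integers. Since no station needs more than $N$ distinct files, we assume that $L_0\le N$ and that the prior of $\Lv$ has finite support. Put
\[
n:=N-L_0,\qquad K:=L_{[H]},\qquad t:=M_{[H]}/N .
\]

\emph{Placement Phase.} SBS $h$ stores a function $Z_h$ of the library with $\Ent(Z_h)\le BM_h$. The function may depend on the prior, but not on the realization of $\Lv$.

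\emph{Delivery Phase.} A demand is a tuple of sets $\mathcal D_h\subseteq[N]$ with $|\mathcal D_h|\le L_h$ for $h\in[0:H]$. All nodes learn the topology and the demand. The MBS broadcasts a function $X_0$ of the library. Each SBS $h$ then sends a function $X_h$ of $(Z_h,X_0)$ on the sidelink. The files in $\mathcal D_0$ must be decoded from $X_0$, and those in $\mathcal D_h$ from $(Z_h,X_0,\ldots,X_H)$.

\emph{Objective.} A \emph{load profile} assigns a nonnegative pair $(\Rm(\Lv),\Rs(\Lv))$ to each topology in the support. It is \emph{achievable} if for every $\epsilon>0$ there are $B\ge1/\epsilon$ and a single placement such that every demand of every topology has a delivery with error probability at most $\epsilon$ and
\[
\Ent(X_0)\le B(\Rm(\Lv)+\epsilon),\qquad \sum_{h\in[H]}\Ent(X_h)\le B(\Rs(\Lv)+\epsilon).
\]
The \emph{sum load} is $R(\Lv):=\Rm(\Lv)+\Rs(\Lv)$. The region $\mathcal R$ consists of the averages $(\bRm,\bRs)$ of all achievable profiles, and $\bar R^\star$ is the infimum of $\bRm+\bRs$ over $\mathcal R$.

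\begin{defn}[Monotone prior]
A prior is \emph{monotone} if $\Pr(L_0=k\mid L_1,\ldots,L_H)$ is nondecreasing in $k\in[0:N-1]$ for every occupancy vector of positive probability.
\end{defn}

\section{Topology-agnostic Fog-RAN Systems: Converse Bound}
\label{sec:conv}

\subsection{Main Results and Discussion}

Given the occupancy numbers, relabel the SBSs so that
\begin{equation}
L_1/M_1\ge\cdots\ge L_H/M_H,
\label{eq:order}
\end{equation}
with ties broken by the original index. Define
\begin{align}
\Gamma(\Lv)&:=L_0+\min\big\{K,\,[n-M_{[H]}]^+\big\},\\
\Psi(\Lv)&:=L_0+\sum_{j\in[H]}\min\big\{L_j,\,[n-L_{[j-1]}-M_{[j]}]^+\big\}.
\label{eq:Psi}
\end{align}
The following theorem is proved in Appendix~\ref{app:conv}.

\begin{thm}[Area theorem]
\label{thm:area}
Under a monotone prior, every $(\bRm,\bRs)\in\mathcal R$ satisfies
\begin{align}
\bRm&\ge\E[\Gamma(\Lv)],\label{eq:convdl}\\
\bRm+\bRs&\ge\E[\Psi(\Lv)].\label{eq:convsum}
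\end{align}
\end{thm}

\begin{example}
Let $N=2$ and $H=M_1=L_1=1$. If $L_0=0$ is known in advance, caching half of each file gives load $1/2$. If $L_0=1$ is known in advance, caching $F_1\oplus F_2$ gives load $1$. No single placement does both. Up to vanishing terms, the two loads are at least $\Ent(F_1|Z_1)/B$ and $1+\Ent(F_2|Z_1,F_1)/B$. Their sum is therefore at least $1+\Ent(F_1,F_2|Z_1)/B\ge2$.
\end{example}

\paragraph*{Bound~\eqref{eq:convsum}}
Consider the uncertainty in file $y$, given $j$ caches and all earlier files, as a function of $y$. This curve lies between $0$ and $1$, and the area under it is at least $N-M_{[j]}$. The users of SBS $j$ cost at least the area over a window of $L_j$ files, and the position of this window is set by $L_0$. If $L_0$ is known, the placement can keep the curve low in that window. If $L_0$ is unknown, the window slides along the curve. Under a monotone prior later positions are visited at least as often as earlier ones, so the cheapest curve is a step from $1$ to $0$. This step gives $\Psi$.

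\paragraph*{Bound~\eqref{eq:convdl}}
This is the same bound applied to the system in which all SBSs pool their caches for free.

\section{Topology-agnostic Fog-RAN Systems: Universal Achievable Scheme}
\label{sec:ach}

\subsection{Main Results and Discussion}

For $\rho\in[0,1]$, define
\begin{align}
\Phi_\rho(\Lv)&:=L_0+\rho n+\sum_{h\in[H]}\big[(1-\rho)L_h-\rho M_h\big]^+,
&\Phi(\Lv)&:=\min_{\rho\in[0,1]}\Phi_\rho(\Lv),\\
D_\rho(\Lv)&:=(1-\rho)K+\rho\,(n-M_{[H]}).
\end{align}
The next theorem holds for every prior. It is proved in Sections~\ref{sub:place} and~\ref{sub:deliv}.

\begin{thm}[Universal achievable region]
\label{thm:ach}
There is a sequence of linear placements, depending only on $N$ and $M_1,\ldots,M_H$, that achieves every load profile with the following property: for each topology $\Lv$ there is a $\rho\in[0,1]$ such that
\begin{equation}
\Rm(\Lv)+\Rs(\Lv)\ge\Phi_\rho(\Lv),\qquad
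\Rm(\Lv)\ge L_0+[D_\rho(\Lv)]^+ .
\label{eq:ach}
\end{equation}
\end{thm}

By Lemma~\ref{lem:knap} in Appendix~\ref{app:opt}, the smallest sum load allowed by~\eqref{eq:ach} is
\begin{equation}
\Phi(\Lv)=L_0+\max\Big\{\sum_{h\in[H]}\xi_hL_h:\ \xi\in[0,1]^H,\ \sum_{h\in[H]}\xi_h(L_h+M_h)\le n\Big\}.
\label{eq:knap}
\end{equation}
This is a fractional knapsack problem. Its capacity is the residual library size, and SBS $h$ is an item of value $L_h$ and weight $L_h+M_h$. In the symmetric case,
\begin{equation}
\Phi(\Lv)=L_0+\frac{nL}{L+M}\quad\text{if all } L_h=L,\ M_h=M \ (h\in[H]) \text{ and } H(L+M)\ge N.
\label{eq:sym}
\end{equation}

\begin{defn}[Unbalanced topology]
For $t>1$, a topology is \emph{unbalanced} if the set
\[
\mathcal S=\Big\{h\in[H]:\ \frac{L_h}{M_h}\ge\frac{K}{M_{[H]}-N}\Big\}
\]
satisfies $L_{\mathcal S}+M_{\mathcal S}\ge N$.
\end{defn}

For equal cache sizes, it suffices that a fraction $1/t$ of the SBSs have at least $t/(t-1)$ times the mean occupancy. Our main result is proved in Appendix~\ref{app:opt}.

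\begin{thm}[Optimality under monotone priors]
\label{thm:opt}
Let the prior be monotone, and put $\Delta:=\E\big[\max_{h\in[H]}\min\{L_h/2,M_h\}\big]$.
\begin{enumerate}
\item[(a)] The minimum of $\bRm$ over $\mathcal R$ equals $\E[\Gamma]$.
\item[(b)] $\E[\Phi]-\Delta\le\bar R^\star\le\E[\Phi]$, and the upper bound is attained without the sidelink.
\item[(c)] Suppose that $t>1$. Every point of $\mathcal R$ satisfies
\[
\bRm\ge\E[L_0],\qquad\bRs\ge0,\qquad\bRm+\bRs\ge\E[\Phi]-\Delta .
\]
Conversely, $\mathcal R$ contains every point with
\[
\bRm\ge\E[L_0],\qquad\bRs\ge0,\qquad\bRm+\bRs/\beta\ge\E[\Phi].
\]
Here $\beta=1$ if every topology in the support is unbalanced, and $\beta=t/(t-1)$ otherwise.
\end{enumerate}
The placements of Theorem~\ref{thm:ach} attain all of these achievable points.
\end{thm}

A minimax statement, which involves no prior, follows at once.

\begin{cor}[Best guaranteed traffic reduction]
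In the symmetric case~\eqref{eq:sym}, let $\kappa^\star$ be the infimum of all $\kappa$ for which one placement achieves $R(\Lv)\le L_0+\kappa(N-L_0)$ for every $L_0\in[0:N]$. Then
\[
\frac{L}{L+M}-\frac{L}{N+1}\le\kappa^\star\le\frac{L}{L+M}.
\]
\end{cor}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:ach} and~\eqref{eq:sym}. For the lower bound, apply Theorem~\ref{thm:opt}(b) with $L_0$ uniform on $[0:N-1]$. Then $\E[n]=(N+1)/2$ and $\Delta\le L/2$.
\end{IEEEproof}

Since $\Delta\le\max_hM_h$, the gap is negligible when the network grows with fixed cache sizes. The next two theorems are proved in Appendix~\ref{app:limit}.

\begin{thm}[Exact large-network limit]
\label{thm:limit}
Fix $M_h=M$, and let $N\to\infty$ with $H/N\to\eta\in(0,\infty)$. Let the occupancy numbers be independent copies, truncated at $N$, of a nonnegative integer variable $L$ with finite mean. Let $L_0$ be independent of them and uniform on $[0:N]$. Then
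\[
\frac{\bar R^\star}{N}\to r^\star:=\frac12+\int_0^1\min_{\rho\in[0,1]}\Big\{\rho\nu+\eta\,\E\big[(1-\rho)L-\rho M\big]^+\Big\}\,d\nu .
\]
Suppose in addition that $t_\infty:=\eta M>1$ and
\begin{equation}
\Pr\Big(L>\frac{t_\infty}{t_\infty-1}\,\E[L]\Big)>\frac1{t_\infty}.
\label{eq:spread}
\end{equation}
Then $\mathcal R/N$ converges in Hausdorff distance to $\{(x,y):x\ge\frac12,\ y\ge0,\ x+y\ge r^\star\}$.
\end{thm}

Condition~\eqref{eq:spread} holds for every nonconstant $L$ once $t_\infty$ is large enough. For Poisson occupancy with mean $1$ it holds whenever $t_\infty\ge4$, because $\Pr(L\ge2)=1-2/e>1/4$. In this regime, all the traffic caused by the SBS users can be moved to the sidelink at no first-order cost.

\begin{thm}[Loss of uncoded placement]
\label{thm:uncoded}
Fix $L_h=L\ge1$ and $M_h=M$ for $h\in[H]$, and put $g=M/L$. Let $L_0$ be uniform on $[0:N]$, and let $N\to\infty$ with $H/N\to\infty$. Then
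\[
\frac{\bar R^\star-\E[L_0]}{N}\to\frac1{2(1+g)} .
\]
If each SBS may store only a subset of the library bits, then
\[
\liminf\frac{\bRm+\bRs-\E[L_0]}{N}\ge\frac{g-1+e^{-g}}{g^2}.
\]
The ratio of the second value to the first tends to $2$ as $g\to\infty$.
\end{thm}

\subsection{Inter-file Coded Cache Placement}
\label{sub:place}

At each symbol position, every SBS stores linear combinations of all the files. The coefficients run through all possible values as the position varies. The delivery can then group positions whose coefficients differ in any way it chooses.

\begin{example}
Let $M_h=L_h=1$ for all $h\in[H]$. Index the positions by $(s,a)$, where $s\in\{1,2\}$ and $a=(\mathbf a_1,\ldots,\mathbf a_H)\in(\F^N)^H$ for a finite field $\F$. Let $\mathbf w(s,a)\in\F^N$ collect the symbols of the $N$ files at that position. SBS $h$ stores $\langle\mathbf a_h,\mathbf w(s,a)\rangle$ for all $(s,a)$.

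Suppose that SBS $h$ needs file $d_h$, and let $\delta=(\mathbf e_{d_1},\ldots,\mathbf e_{d_H})$ be the tuple of the corresponding unit vectors. Pair $\mathbf w_1=\mathbf w(1,a+\delta)$ with $\mathbf w_2=\mathbf w(2,a)$. The MBS sends $L_0$ whole files, followed by the other $n$ coordinates of $\mathbf x=\mathbf w_1+\mathbf w_2$. The two symbols cached at SBS $h$ add up to
\[
\langle\mathbf a_h+\mathbf e_{d_h},\mathbf w_1\rangle+\langle\mathbf a_h,\mathbf w_2\rangle=\langle\mathbf a_h,\mathbf x\rangle+w_1[d_h].
\]
The SBS thus obtains $w_1[d_h]$, and then $w_2[d_h]$. The load is $L_0+n/2$ for every $L_0$.

Now suppose that SBS $h$ has no user. If its component of $\delta$ is set to zero, it can send $\langle\mathbf a_h,\mathbf x\rangle$ in place of a downlink symbol. If its component is set to $\mathbf e_d$, its transmission instead delivers file $d$ to an additional user at another SBS.
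\end{example}

\paragraph*{General Placement}
Fix an integer $T\ge2$ and a field $\F$ whose size $Q>T$ is a power of $2$. Split each file into $q:=T!$ \emph{packets}, and let $\mathcal P$ be the set of all $qN$ packets. Give SBS $h$ a set of $m_h:=\lfloor qM_h\rfloor$ \emph{rows}, and let $\mathcal C$ be the disjoint union of these sets. Let $\mathcal A$ be the additive group of all arrays $a=(\mathbf a_c)_{c\in\mathcal C}$ with $\mathbf a_c\in\F^{\mathcal P}$.

Each packet consists of one field symbol for each position $(s,a)\in[T]\times\mathcal A$. We call $s$ the \emph{slot} of the position. Let $\mathbf w(s,a)\in\F^{\mathcal P}$ collect the symbols at $(s,a)$. Row $c$ stores
\begin{equation}
\langle\mathbf a_c,\mathbf w(s,a)\rangle\qquad\text{for all }(s,a)\in[T]\times\mathcal A .
\label{eq:place}
\end{equation}
A row has the size of one packet, so SBS $h$ uses $m_h/q\le M_h$ files of memory.

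\subsection{Delivery over the Downlink and the Sidelink}
\label{sub:deliv}

Fix a topology, a demand and an integer $r\in[T]$. Choose distinct $\alpha_1,\ldots,\alpha_T\in\F$ and put $\mathbf p_s=(1,\alpha_s,\ldots,\alpha_s^{r-1})\in\F^r$. Any $r$ of these vectors are linearly independent.

\paragraph*{Step 1 (MBS users)}
The MBS broadcasts $L_0$ distinct files that include those in $\mathcal D_0$. Let $\mathcal P'$ be the set of the $qn$ packets of the other files.

\paragraph*{Step 2 (Tasks)}
Pad the request list of SBS $h$ to length $L_h$, allowing repeats. Divide each listed file into $q/r$ batches of $r$ packets. For each batch $(f_1,\ldots,f_r)$ and each $i\in[T-r]$, create a \emph{retrieval task}. This task asks for packet $f_e$ in slot $i+e-1$, for all $e\in[r]$. Thus each task involves $r$ distinct slots, and the tasks of a batch ask for each of its packets in $T-r$ distinct slots. SBS $h$ has
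\[
\tau_h:=qL_h(T-r)/r
\]
retrieval tasks.

Assign $\min\{\tau_h,m_h\}$ of these tasks to distinct rows of SBS $h$. Call its other tasks \emph{open} and its other rows \emph{spare}. Create $qn$ further open tasks, called \emph{reference tasks}. The numbers of open tasks and of spare rows are
\[
N_{\rm open}=qn+\sum_{h\in[H]}[\tau_h-m_h]^+,\qquad N_{\rm spare}=\sum_{h\in[H]}[m_h-\tau_h]^+ .
\]
Choose an integer $0\le\sigma\le\min\{N_{\rm open},N_{\rm spare}\}$. Assign any $\sigma$ open tasks to distinct spare rows, and the remaining open tasks to the MBS.

\paragraph*{Step 3 (Grouping of positions)}
If row $c$ holds retrieval task $i$ of the batch $(f_1,\ldots,f_r)$, set $\boldsymbol\delta_{c,i+e-1}=\mathbf e_{f_e}$ for $e\in[r]$. Set all other vectors $\boldsymbol\delta_{c,s}\in\F^{\mathcal P}$ to zero, and write $\delta_s=(\boldsymbol\delta_{c,s})_{c\in\mathcal C}\in\mathcal A$. Since translation is a bijection of $\mathcal A$, the \emph{groups}
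\[
\{(s,a+\delta_s):s\in[T]\},\qquad a\in\mathcal A,
\]
partition the positions. Each group is served separately.

Fix $a$, and put $\mathbf w_s=\mathbf w(s,a+\delta_s)$ and $\mathbf x_f=\sum_{s}w_s[f]\,\mathbf p_s$ for $f\in\mathcal P$. By~\eqref{eq:place}, the owner of row $c$ can compute
\begin{equation}
\mathbf y_c:=\sum_{s\in[T]}\langle\mathbf a_c+\boldsymbol\delta_{c,s},\mathbf w_s\rangle\,\mathbf p_s
=\sum_{f\in\mathcal P}a_c[f]\,\mathbf x_f+\sum_{s\in[T]}\langle\boldsymbol\delta_{c,s},\mathbf w_s\rangle\,\mathbf p_s .
\label{eq:answer}
\end{equation}

\paragraph*{Step 4 (Transmissions)}
Suppose that $v\le qn$ rows hold reference tasks. Call the group \emph{good} if the vectors $\mathbf a_c$ of these rows, restricted to $\mathcal P'$, are linearly independent. The fraction of groups that are not good is at most
\[
\sum_{i=0}^{v-1}Q^{i-qn}\le\frac1{Q-1}\le\frac1T .
\]
In those groups the MBS sends all library symbols, which adds at most $N/T$ to its load. In a good group the following are sent.
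\begin{itemize}
\item For each spare row $c$ that holds a task, its owner sends $\mathbf y_c$ on the sidelink.
\item The MBS sends $\mathbf x_f$ for $qn-v$ packets $f\in\mathcal P'$ whose unit vectors complete the $v$ restricted vectors to a basis.
\item For each of its retrieval tasks, the MBS sends the $r$ requested symbols.
\end{itemize}
Each open task therefore costs $r$ symbols per good group.

\paragraph*{Decoding}
By Step 1, every SBS knows $\mathbf x_f$ for $f\notin\mathcal P'$. For a row holding a reference task, the last sum in~\eqref{eq:answer} vanishes. These rows and the vectors sent by the MBS therefore determine every $\mathbf x_f$.

Consider a retrieval task of SBS $h$ that is held by a row $c$. The SBS either owns that row or has received $\mathbf y_c$. After subtracting $\sum_fa_c[f]\mathbf x_f$, it knows $\sum_{e\in[r]}w_{i+e-1}[f_e]\,\mathbf p_{i+e-1}$, which determines the $r$ requested symbols. Tasks held by the MBS are received directly. Hence SBS $h$ knows $w_s[f]$ in $T-r$ slots for each requested packet $f$. The vector $\mathbf x_f$ then determines the other $r$ symbols, so decoding has zero error.

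\paragraph*{Loads}
A file has $qT$ symbols per group. The sidelink load is thus at most $\sigma r/(qT)$, and the downlink load is at most
\[
L_0+(N_{\rm open}-\sigma)\frac r{qT}+\frac NT .
\]
Let $(\Rm,\Rs)$ satisfy~\eqref{eq:ach} for some $\rho$. Take $r=\max\{1,\lceil\rho T\rceil\}$ and let $T\to\infty$. Then
\[
\frac r{qT}N_{\rm open}\to\Phi_\rho-L_0,\qquad
\frac r{qT}N_{\rm spare}\to S_\rho:=\sum_{h\in[H]}\big[\rho M_h-(1-\rho)L_h\big]^+ .
\]
Since $[x]^+-[-x]^+=x$, we have
\begin{equation}
\Phi_\rho-L_0-S_\rho=D_\rho .
\label{eq:identity}
\end{equation}
Put $\sigma'=[\Phi_\rho-\Rm]^+$. By~\eqref{eq:ach} and~\eqref{eq:identity}, $\sigma'\le\min\{\Rs,\ \Phi_\rho-L_0,\ S_\rho\}$. We can therefore choose $\sigma$ so that $\sigma r/(qT)\to\sigma'$. In the limit, the downlink and sidelink loads are at most $\Phi_\rho-\sigma'\le\Rm$ and $\sigma'\le\Rs$. The placement depends on neither $r$ nor $\sigma$, and there are finitely many topologies. This proves Theorem~\ref{thm:ach}.

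\subsection{Numerical Evaluations}

Table~\ref{tab} lists limiting values of $(\bRm+\bRs-\E[L_0])/N$ in the setting of Theorem~\ref{thm:uncoded}. Its first row is the average over $L_0$ of the topology-aware bound~\cite[(8b)]{fog}, which tends to $1/(8g)$ for $g\ge1/2$. Since $t\to\infty$ in this setting, Theorem~\ref{thm:opt}(c) shows that the second row is also the least normalized sidelink load when the downlink carries only the files of the MBS users.

\begin{table}[h]
\centering
\caption{Average load caused by the SBS users, divided by $N$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & $g=1$ & $g=3$ & $g=10$\\
\midrule
Averaged topology-aware converse of~\cite{fog} & 0.1250 & 0.0417 & 0.0125\\
Optimum over all placements & 0.2500 & 0.1250 & 0.0455\\
Lower bound for uncoded placement & 0.3679 & 0.2278 & 0.0900\\
\bottomrule
\end{tabular}
\end{table}

\section{Shared-cache Systems with Unknown Traffic Intensity}
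\label{sec:scale}

\subsection{Main Results and Discussion}

The area argument needs the request windows to slide along the library. This also happens without cache-less users, when all occupancy numbers are scaled by an unknown common factor. The following theorem is proved in Appendix~\ref{app:scale}.

\begin{thm}[Optimality without cache-less users]
\label{thm:scale}
Let $M_h=M$, $L_0=0$ and $L_h=\lceil\theta\lambda_h\rceil$, where $\lambda_1\ge\cdots\ge\lambda_H>0$ are fixed. Suppose that $\ln\theta$ has a density that is supported on $[\ln\theta_0,\ln\theta_1]$ and is nondecreasing there. If $j_0\in[H]$ satisfies $\theta_1(\lambda_1+\cdots+\lambda_{j_0})\ge N$, then
\[
\E[\Phi]-(j_0+1)M-\frac NM\ \le\ \bar R^\star\ \le\ \E[\Phi].
\]
\end{thm}

The upper bound needs no sidelink, so the theorem also applies to the shared-cache model of~\cite{pue}, with no restriction on the placement. The gap is $o(N)$ when $M\to\infty$ and $j_0M=o(N)$. The last condition says that, at peak intensity, a set of SBSs with little total memory can request the whole library.

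\subsection{Numerical Evaluations}

Let all $\lambda_h=1$, and let $\theta$ be log-uniform on $[M/10,100M]$. Let $M$, $N/M$ and $H/N$ tend to infinity. By~\eqref{eq:sym},
\[
\E[\Phi]/N\to\ln(101/1.1)/\ln1000\approx0.654 .
\]
With $j_0=\lceil N/(100M)\rceil$, Theorem~\ref{thm:scale} eventually places $\bar R^\star/N$ between $0.644$ and $0.655$. For uncoded placement, inequality~\eqref{eq:uncoded} below gives the limiting lower bound
\[
\frac1{\ln1000}\int_{0.1}^{100}(1-e^{-1/x})\,dx\approx0.714 .
\]

\section{Conclusions}
\label{sec:concl}

Under monotone priors, one inter-file coded placement is exactly optimal for the average downlink load, and optimal for the average sum load up to an additive term. When the caches together exceed the library and the topologies are unbalanced, it attains the whole load region up to the same term. The converse places no restriction on the placement or the delivery. We have not determined the full region for $t\le1$, or whether a sidelink loss is necessary for balanced topologies. Concentrated priors and moderate file sizes also remain outside these results.

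\appendices

\section{Proof of Theorem~\ref{thm:area}}
\label{app:conv}

Take an achievable profile and a scheme that realizes it with parameter $\epsilon$. Fix any ordering of the SBSs and of the files. For $j\in[0:H]$ and real $u\in(0,N]$, define
\[
\phi_j(u):=\frac1B\,\Ent\big(F_{\lceil u\rceil}\,\big|\,Z_{[j]},F_{[\lceil u\rceil-1]}\big),\qquad\phi_{H+1}(u):=0 .
\]
Then $1=\phi_0\ge\phi_1\ge\cdots\ge\phi_{H+1}=0$. By the chain rule,
\begin{equation}
\int_0^N\phi_j(u)\,du=\frac1B\Ent(F_{[N]}\,|\,Z_{[j]})\ge N-M_{[j]},\qquad j\in[H].
\label{eq:area}
\end{equation}
For a topology $\Lv$, let $J(u)$ be the least $j\in[0:H]$ with $u\le L_{[0:j]}$. Put $J(u)=H+1$ if there is no such $j$.

The first lemma is the successive-decoding bound of~\cite{yma2,wbw}, written for this model.

\begin{lem}
\label{lem:chain}
For every topology in the support,
\[
R(\Lv)\ge\int_0^N\phi_{J(u)}(u)\,du-(2N+2)\epsilon .
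\]
\end{lem}
\begin{IEEEproof}
Use the demand $\mathcal D_j=\{y\in[N]:J(y)=j\}$, $j\in[0:H]$. The requested files are $1,\ldots,y^*$, where $y^*=\min\{N,L_{[0:H]}\}$. Put $X=(X_0,\ldots,X_H)$ and $U_y=(Z_{[J(y)]},F_{[y-1]})$ for $y\le y^*$. By Fano's inequality, $\Ent(F_y|X,U_y)\le1+\epsilon B\le2\epsilon B$. Hence
\[
\Ent(X|U_y)=I(X;F_y|U_y)+\Ent(X|U_y,F_y)\ge B\phi_{J(y)}(y)-2\epsilon B+\Ent(X|U_y,F_y).
\]
Since $J$ is nondecreasing, $\Ent(X|U_y,F_y)\ge\Ent(X|U_{y+1})$ for $y<y^*$. Summing over $y$ gives
\[
\Ent(X)\ge B\sum_{y\le y^*}\phi_{J(y)}(y)-2N\epsilon B .
\]
The sum equals the integral in the statement, and $\Ent(X)\le B(R(\Lv)+2\epsilon)$.
\end{IEEEproof}

\begin{lem}
\label{lem:step}
Let $\omega:(0,N]\to[0,1]$ be nondecreasing, let $j\in[H]$, and put $b_j=[N-M_{[j]}]^+$. Then
\[
\int_0^N\omega(u)\phi_j(u)\,du\ge\int_0^{b_j}\omega(u)\,du .
\]
\end{lem}
\begin{IEEEproof}
The case $b_j=0$ is immediate. Otherwise, since $0\le\phi_j\le1$, for every $u$ we have
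\[
\big(\omega(u)-\omega(b_j)\big)\big(\phi_j(u)-\mathbf 1\{u\le b_j\}\big)\ge0 .
\]
Integrating shows that the difference of the two sides of the claim is at least $\omega(b_j)\big(\int_0^N\phi_j-b_j\big)$. This is nonnegative by~\eqref{eq:area}.
\end{IEEEproof}

\subsection{Proof of~\eqref{eq:convsum}}
Condition on $(L_1,\ldots,L_H)$ and use the ordering~\eqref{eq:order}. Neither the placement nor this ordering depends on $L_0$, so the functions $\phi_j$ do not depend on $L_0$ either. Let $p$ be the conditional distribution of $L_0$, with $p(k)=0$ for $k<0$. For $j\in[H]$,
\[
\omega_j(u):=\Pr(J(u)=j)=\sum_{i=1}^{L_j}p\big(\lceil u\rceil-L_{[j-1]}-i\big).
\]
Every argument of $p$ in this sum is at most $N-1$. Since the prior is monotone, $\omega_j$ is nondecreasing on $(0,N]$. Lemmas~\ref{lem:chain} and~\ref{lem:step} now give
\[
\E[R(\Lv)]+(2N+2)\epsilon\ \ge\ \E[L_0]+\sum_{j\in[H]}\int_0^N\omega_j\phi_j
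\ \ge\ \E[L_0]+\sum_{j\in[H]}\int_0^{b_j}\omega_j .
\]
The integral $\int_0^{b_j}\omega_j$ is the expected length of $(L_{[0:j-1]},L_{[0:j]}]\cap(0,b_j]$. That length is the $j$-th summand in~\eqref{eq:Psi}. Averaging over the occupancy numbers and letting $\epsilon\to0$ proves~\eqref{eq:convsum}.

\subsection{Proof of~\eqref{eq:convdl}}
Condition again on the occupancy numbers. The sidelink messages are functions of $(X_0,Z_{[H]})$. Hence a single SBS with cache $Z_{[H]}$ can serve any $K$ requests from $X_0$ alone. This gives a system with one cache of size $M_{[H]}$, occupancy number $K$ and sum load $\Rm(\Lv)$. For that system $\Psi$ equals $\Gamma$, so~\eqref{eq:convsum} yields~\eqref{eq:convdl}.

\section{Proof of Theorem~\ref{thm:opt}}
\label{app:opt}

Use the ordering~\eqref{eq:order}, and put $c_j=L_{[j]}+M_{[j]}$, with $c_0=0$. The next lemma also holds for real $L_h\ge0$.

\begin{lem}
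\label{lem:knap}
Identity~\eqref{eq:knap} holds. If $n>c_H$, then $\rho^\star=0$ minimizes $\Phi_\rho$, and $\Phi=\Psi$. If $n=c_{j-1}+u$ with $0\le u\le L_j+M_j$, then $\rho^\star=L_j/(L_j+M_j)$ minimizes $\Phi_\rho$, and
\begin{equation}
\Phi-\Psi=\frac{uL_j}{L_j+M_j}-[u-M_j]^+\in[0,M_j].
\label{eq:saw}
\end{equation}
\end{lem}
\begin{IEEEproof}
For every $\rho$ and every $\xi$ that is feasible in~\eqref{eq:knap},
\[
\Phi_\rho-L_0\ \ge\ \rho n+\sum_h\xi_h\big(L_h-\rho(L_h+M_h)\big)\ \ge\ \sum_h\xi_hL_h .
\]
If $n>c_H$, both inequalities are tight for $\rho=0$ and $\xi=(1,\ldots,1)$. In that case $\Phi=\Psi=L_0+K$.

Otherwise, they are tight for $\rho=\rho^\star$ and the vector with $\xi_h=1$ for $h<j$, $\xi_j=u/(L_j+M_j)$ and $\xi_h=0$ for $h>j$. Thus $\Phi=L_0+L_{[j-1]}+uL_j/(L_j+M_j)$. The summand of index $h$ in~\eqref{eq:Psi} equals $L_h$ for $h<j$, equals $[u-M_j]^+$ for $h=j$, and vanishes for $h>j$. This gives the expression in~\eqref{eq:saw}. As a function of $u$ it is concave, vanishes at both endpoints, and has maximum $L_jM_j/(L_j+M_j)\le M_j$.
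\end{IEEEproof}

\begin{lem}
\label{lem:gap}
Under a monotone prior, $\E[\Phi-\Psi]\le\Delta$.
\end{lem}
\begin{IEEEproof}
Condition on the occupancy numbers. The distribution of $n$ is nonincreasing on $[N]$. It is therefore a mixture of the point mass at $0$ and of uniform distributions on sets $[n_0]$. The gap $\Phi-\Psi$ vanishes for $n=0$ and for $n>c_H$. So it suffices to show that its mean over each nonempty set $[n_0]\cap(c_{j-1},c_j]$ is at most $\min\{L_j/2,M_j\}$.

Write $L=L_j$ and $M=M_j$. The bound $M$ follows from~\eqref{eq:saw}, and the gap is zero if $L=0$. Assume that $L\ge1$. The offsets $u=n-c_{j-1}$ in the set are $u_0,u_0+1,\ldots,u_1$, with $u_0\in(0,1]$. Their number $C$ satisfies $C\le L+M+1\le2(L+M)$. The first terms in~\eqref{eq:saw} add up to
\[
\frac{CL}2\cdot\frac{u_0+u_1}{L+M}.
\]
If $u_0+u_1\le L+M$, this is at most $CL/2$. Otherwise put $z=L+M-u_1\in[0,u_0)$. The sum then exceeds $CL/2$ by
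\[
\frac{CL(u_0-z)}{2(L+M)}\le L(1-z)\le L-z=u_1-M .
\]
This excess is cancelled by the term $-[u_1-M]^+$ in~\eqref{eq:saw}. In both cases the mean is at most $L/2$.
\end{IEEEproof}

\paragraph{Converse}
Theorem~\ref{thm:area} and Lemma~\ref{lem:gap} give $\bRm\ge\E[\Gamma]\ge\E[L_0]$ and $\bRm+\bRs\ge\E[\Phi]-\Delta$. These are the converse parts of (a), (b) and (c).

\paragraph{Achievability of (a) and (b)}
We have $D_0=K$ and $D_1=n-M_{[H]}$. With the better of $\rho=0$ and $\rho=1$, and a large enough sidelink load, Theorem~\ref{thm:ach} achieves $\Rm(\Lv)=\Gamma(\Lv)$. By~\eqref{eq:identity}, the pair $(\Phi,0)$ satisfies~\eqref{eq:ach} with $\rho=\rho^\star$.

\paragraph{Achievability of (c)}
Let $t>1$, and define
\[
\rho_0:=\frac{K}{K+M_{[H]}-n}\in[0,1),\qquad\text{so that}\qquad D_\rho=(\rho_0-\rho)(K+M_{[H]}-n).
\]
If $\rho^\star\ge\rho_0$, the pair $(L_0,\Phi-L_0)$ satisfies~\eqref{eq:ach} with $\rho=\rho^\star$.

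This case covers every unbalanced topology. Indeed, the set $\mathcal S$ is then a prefix $[j']$ of the ordering~\eqref{eq:order} with $c_{j'}\ge N\ge n$. We can thus take $j\le j'$ in Lemma~\ref{lem:knap}, and obtain
\[
\frac{\rho^\star}{1-\rho^\star}=\frac{L_j}{M_j}\ge\frac K{M_{[H]}-N}\ge\frac K{M_{[H]}-n}=\frac{\rho_0}{1-\rho_0}.
\]

If $\rho^\star<\rho_0$, then~\eqref{eq:identity} gives $\Phi-L_0\ge D_{\rho^\star}\ge(\rho_0-\rho^\star)(t-1)N$. Since $\Phi_\rho-\rho n$ is nonincreasing in $\rho$,
\[
\Phi_{\rho_0}-L_0\le\Phi-L_0+(\rho_0-\rho^\star)n\le\frac t{t-1}(\Phi-L_0).
\]
Hence $\big(L_0,\frac t{t-1}(\Phi-L_0)\big)$ satisfies~\eqref{eq:ach} with $\rho=\rho_0$.

The right-hand sides of~\eqref{eq:ach} are convex in $\rho$, so the pairs allowed for a given topology form a convex set. This set contains the segment from $(\Phi,0)$ to $(L_0,\beta(\Phi-L_0))$, together with all componentwise larger pairs. Averaging over the topology proves (c).

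\section{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:uncoded}}
\label{app:limit}

\subsection{Proof of Theorem~\ref{thm:limit}}
Truncation changes the mean occupancy by $\E[L-N]^+\to0$. By the law of large numbers, for each $\rho$,
\[
\frac1N\sum_{h\in[H]}\big[(1-\rho)L_h-\rho M\big]^+\to\eta\,\E\big[(1-\rho)L-\rho M\big]^+
\]
in probability. Both sides are monotone in $\rho$ and the limit is continuous, so the convergence is uniform on $[0,1]$. The ratio $n/N$ converges in distribution to a uniform variable on $[0,1]$, and $0\le\Phi\le\Phi_1=N$. Hence $\E[\Phi]/N\to r^\star$. Since $\Delta\le M$, Theorem~\ref{thm:opt}(b) gives the first claim.

Under~\eqref{eq:spread}, there is $\zeta>0$ such that
\[
\Pr\Big(L>\frac{t_\infty}{t_\infty-1}\E[L]+\zeta\Big)>\frac1{t_\infty}.
\]
Also $t\to t_\infty$, and $K/H\to\E[L]$ in probability. So with probability tending to one, at least $H/t$ SBSs have $L_h\ge\frac t{t-1}\frac KH$, and the topology is unbalanced.

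By Appendix~\ref{app:opt}, the entire segment from $(\Phi,0)$ to $(L_0,\Phi-L_0)$ is available at such topologies. At the others, it is available after adding at most $N/(t-1)$ to the sidelink load. This adds $o(N)$ to the average. Together with the outer bound of Theorem~\ref{thm:opt}(c) and $\E[L_0]=N/2$, this proves the second claim.

\subsection{Proof of Theorem~\ref{thm:uncoded}}
The first limit follows from Theorem~\ref{thm:opt}(b) and~\eqref{eq:sym}, since $\E[n]=N/2$ and $\Delta\le L/2$.

For an uncoded placement, $\phi_j(y)$ is the fraction of the bits of $F_y$ that are stored by none of the first $j$ SBSs. Lemma~\ref{lem:chain} holds for every ordering of the files and of the SBSs, so we may average it over uniformly random orderings. Let $j\le N<H$. A bit stored by $c$ SBSs is missed by the first $j$ with probability
\[
\prod_{i=0}^{j-1}\Big[1-\frac c{H-i}\Big]^+\ge\Big(\Big[1-\frac c{H-N}\Big]^+\Big)^j .
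\]
The right-hand side is convex and nonincreasing in $c$, and the mean of $c$ over the library is at most $HM/N$. By Jensen's inequality, after letting $\epsilon\to0$,
\begin{equation}
R(\Lv)-L_0\ge L\sum_{j=1}^{\lfloor n/L\rfloor}\big([1-\mu]^+\big)^j,\qquad\mu:=\frac MN\cdot\frac H{H-N}.
\label{eq:uncoded}
\end{equation}
In the stated limit, the right-hand side is $\frac Ng(1-e^{-gn/N})+o(N)$, uniformly in $n\in[0:N]$. Finally,
\[
\int_0^1\frac{1-e^{-g\nu}}g\,d\nu=\frac{g-1+e^{-g}}{g^2}.
\]

\section{Proof of Theorem~\ref{thm:scale}}
\label{app:scale}

\paragraph{Achievability}
As in Appendix~\ref{app:opt}, Theorem~\ref{thm:ach} achieves $(\Phi(\Lv),0)$ at every topology.

\paragraph{Converse}
Keep the SBSs in the given order, and put $\Lambda_j=\lambda_1+\cdots+\lambda_j$. Let $\Lv_\theta=(0,\theta\lambda_1,\ldots,\theta\lambda_H)$. Define $J_\theta(u)$ as $J(u)$ was defined, but for this real vector. Since $L_h\ge\theta\lambda_h$, we have $J(u)\le J_\theta(u)$. Lemma~\ref{lem:chain} and the monotonicity of $\phi_j$ in $j$ give
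\[
R(\Lv)+(2N+2)\epsilon\ge\int_0^N\phi_{J_\theta(u)}(u)\,du .
\]
We split this integral according to the value $j$ of $J_\theta(u)$.

For $j_0<j\le H$,
\[
\Pr(J_\theta(u)=j)=\Pr\big(\ln u-\ln\Lambda_j\le\ln\theta<\ln u-\ln\Lambda_{j-1}\big).
\]
This window has fixed length and moves to the right as $u$ grows. Its right end is at most $\ln(N/\Lambda_{j_0})\le\ln\theta_1$. The density of $\ln\theta$ is nondecreasing on $(-\infty,\ln\theta_1]$, so the probability is nondecreasing in $u$. By Lemma~\ref{lem:step}, the expected contribution of index $j$ is at least the expected $j$-th summand of $\Psi(\Lv_\theta)$.

The indices $j\le j_0$ occupy the interval $(0,u^*]$, where $u^*=\min\{N,\theta\Lambda_{j_0}\}$. By~\eqref{eq:area} and $\phi_{j_0}\le1$, they contribute at least
\[
\int_0^{u^*}\phi_{j_0}(u)\,du\ge u^*-j_0M .
\]
The first $j_0$ summands of $\Psi(\Lv_\theta)$ are lengths of disjoint subsets of $(0,u^*]$, so they add up to at most $u^*$. Letting $\epsilon\to0$ and using~\eqref{eq:saw},
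\[
\bar R^\star\ge\E[\Psi(\Lv_\theta)]-j_0M\ge\E[\Phi(\Lv_\theta)]-(j_0+1)M .
\]

It remains to account for rounding. A vector $\xi$ that is optimal in~\eqref{eq:knap} for $\Lv$ is feasible for $\Lv_\theta$, and its value drops by at most $\sum_h\xi_h\le N/M$. Hence $\Phi(\Lv_\theta)\ge\Phi(\Lv)-N/M$, which completes the proof.

\begin{thebibliography}{99}

\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{ymaexact} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{wtp} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``On the optimality of uncoded cache placement,'' arXiv:1511.02256.

\bibitem{yma2} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.

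\bibitem{fog} K.~Wan, D.~Tuninetti, M.~Ji, and G.~Caire, ``On the fundamental limits of Fog-RAN cache-aided networks with downlink and sidelink communications,'' arXiv:1811.05498.

\bibitem{pue} E.~Parrinello, A.~\"Unsal, and P.~Elia, ``Coded caching with shared caches: Fundamental limits with uncoded prefetching,'' arXiv:1809.09422.

\bibitem{malik} A.~Malik, B.~Serbetci, E.~Parrinello, and P.~Elia, ``Fundamental limits of stochastic shared caches networks,'' arXiv:2005.13847.

\bibitem{jcm} M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, 2016.

\bibitem{lampiris} E.~Lampiris and P.~Elia, ``Full coded caching gains for cache-less users,'' arXiv:1806.07800.

\bibitem{tianchen} C.~Tian and J.~Chen, ``Caching and delivery via interference elimination,'' arXiv:1604.08600.

\bibitem{izy} A.~M. Ibrahim, A.~A. Zewail, and A.~Yener, ``Benefits of coded placement for networks with heterogeneous cache sizes,'' arXiv:1811.04067.

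\bibitem{wbw} C.-Y. Wang, S.~Saeedi Bidokhti, and M.~Wigger, ``Improved converses and gap results for coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.

\bibitem{exit} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.

\bibitem{yaojafar} Y.~Yao and S.~A. Jafar, ``On the generic capacity of $K$-user symmetric linear computation broadcast,'' arXiv:2209.07602.

\bibitem{sun} H.~Sun, ``Capacity of generic symmetric distributed linear computation: The geometry of relations,'' arXiv:2611.09636.

\bibitem{ergodic} B.~Nazer, M.~Gastpar, S.~A. Jafar, and S.~Vishwanath, ``Ergodic interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.

\bibitem{chor} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

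\bibitem{tajeddine} R.~Tajeddine, O.~W. Gnilke, and S.~El Rouayheb, ``Private information retrieval from MDS coded data in distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.

\end{thebibliography}

\end{document}
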